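# Robust output stabilization via supervisory control: a two-point criterion and worst-case gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems that are state-independent input-to-output stable (SIIOS), and supervisors that switch among them using the output norm and a timer. We prove that an SIIOS estimate survives the switching under a condition on pairs of output levels. No bound on the number of switches is assumed. For estimates of Lyapunov type, positive dwell times, a $\mathcal K_\infty$ gain and the supremum norm, the condition is also necessary in the worst case over all systems with the given estimates. In that setting we determine the worst-case gain, up to its values at discontinuities. As a consequence, the dwell-time supervisor of Efimov, Panteley and Loría preserves SIIOS for every positive dwell time, with the gain unchanged for small disturbances. Their hysteresis supervisor may lose both stability and forward completeness, and we give conditions that exclude this. For exponential estimates the criterion and the gain are explicit.

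## I. Introduction

A controller that performs well for large errors is seldom the best one for small errors. It is therefore natural to assign several controllers to different ranges of the regulated output and to let a *supervisor* choose among them, *cf.* [2], [3]. Every switch, however, starts a new transient. A persistent disturbance may provoke infinitely many switches, so robustness of each controller does not imply robustness of the supervised system.

For two controllers this is the problem of uniting a local and a global law, *cf.* [4]–[7]. For larger families the usual remedy is slow switching. Dwell-time and average dwell-time conditions give asymptotic or input-to-state stability when the Lyapunov functions of the modes are suitably comparable, *cf.* [2], [8]–[10]. For general nonlinear modes no constant dwell time need suffice [11]. A state-dependent one gives convergence under disturbances of finite energy [12]. Converse Lyapunov theorems are also known for signals constrained in time, *cf.* [13], [14]. They characterize the stability of a given family by the existence of auxiliary functions.

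The work closest to ours is that of Efimov, Panteley and Loría [1]. They assume that each mode is SIIOS in the sense of Sontag and Wang [15], partition the range of the output norm, and propose a dwell-time supervisor and a hysteresis supervisor. Their objective is input-to-output stability of the closed loop. Their main theorem asserts three weaker properties:

- a bound on the output, with an offset of the size of the partition;
- a decay estimate that depends on the disturbance and assumes that switching stops;
- a $\mathcal{KL}$ estimate when there is no disturbance.

We obtain the full estimate, and we identify the supervisors for which it can be guaranteed. Our supervisors have arbitrary closed switching windows, possibly overlapping or infinitely many, an undirected transition graph, and output-dependent dwell times. The results are as follows.

1. An SIIOS estimate holds if no two positive output levels can sustain each other without disturbance, and if the pairs sustained by a given disturbance are bounded (Theorem 1).
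2. For estimates of Lyapunov type, positive dwell times, a $\mathcal K_\infty$ gain and the supremum norm, this condition is necessary in the worst case. The gain we obtain is then optimal up to one-sided limits (Theorem 2).
3. The dwell-time supervisor of [1] is SIIOS under weaker hypotheses than those of [1]. For small disturbances it has the same gain as the modes, and switching stops (Theorem 3). With a margin in the thresholds and a norm that controls the amplitude of the disturbance, it also preserves input-to-output stability of output-Lagrange modes (Theorem 4).
4. Under the hypotheses of [1], the hysteresis supervisor may be neither input-to-output stable nor forward complete. It has both properties if the output map is proper and the norm controls the amplitude of the disturbance (Theorem 5).

When every window is the whole half-line, our condition takes the form of a small-gain condition, *cf.* [16]. Comparing values at successive switching instants is an idea from the theory of multiple Lyapunov functions, *cf.* [17]. The supervisors of Sections IV-B and IV-C are due to [1], and so is the idea of choosing thresholds that prevent upward switches. References to statements of [1] are to its arXiv version.

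Section II fixes the notation and Section III describes the supervisors and the criterion. The main results are proved in Section IV and applied to exponential estimates in Section V. Section VI concludes.

## II. Preliminaries

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. As in [1], a function $\beta\in\mathcal{KL}$ is continuous, and $\beta(s,\cdot)$ is strictly decreasing for $s>0$. We put $\sup\emptyset=0$ and $r_+=\max\{r,0\}$.

Let $Q$ be a countable set of *labels*, and attach to each label a system, or *mode*,
$$\dot x=f_q(x,d),\qquad y=h(x),\qquad q\in Q. \tag{1}$$
The same system may be attached to several labels. The map $h$ is locally Lipschitz. Each $f_q$ is continuous, and locally Lipschitz in $x$ uniformly for $d$ in compact sets. Following [1], disturbances are measured by
$$S[d,t_0,t]=a\int_{t_0}^t\omega(|d(\tau)|)\,d\tau+b\,\|d\|_{[t_0,t)},\qquad a,b\ge0,\quad a+b>0,\quad \omega\in\mathcal K,$$
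where $\|\cdot\|$ is the essential supremum. They are measurable and essentially bounded, with $S[d,0,\infty]<\infty$. The case $a=0$, $b=1$ is called the *supremum norm*.

**Definition 1.** A set of solutions satisfies an *SIIOS estimate* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$|y(t)|\le\beta(|y(0)|,t)+\gamma(S[d,0,t]) \tag{2}$$
for each of them, on its interval of existence. A system, switched or not, is *SIIOS* if it is forward complete and its solutions satisfy such an estimate. It is *input-to-output stable* (IOS) if the same holds with $|x(0)|$ in place of $|y(0)|$.

**Definition 2.** A function $\beta\in\mathcal{KL}$ is *of Lyapunov type* if
$$\beta(s,t)=A^{-1}\big(B(s)-\lambda t\big),\qquad s>0, \tag{3}$$
where $\lambda>0$ and $A<B$ are smooth increasing diffeomorphisms from $(0,\infty)$ onto $\mathbb R$.

This is the estimate given by a function $V$ with $e^{A(|y|)}\le V\le e^{B(|y|)}$ and $\dot V\le-\lambda V$. The functions $kse^{-\lambda t}$ with $k>1$ are examples. Every $\mathcal{KL}$ function is bounded by some $\theta_1(\theta_2(s)e^{-t})$ with $\theta_1,\theta_2\in\mathcal K_\infty$ [18, Proposition 7]. By enlarging and smoothing $\theta_1,\theta_2$, it is therefore bounded by a function of Lyapunov type.

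We shall use the following standard fact.

**Lemma 1.** Let $w:\mathbb R_+^2\to\mathbb R_+$ be nondecreasing in its first argument and nonincreasing in its second. Suppose that $w(\rho,0)\to0$ as $\rho\to0$, and that $w(\rho,t)\to0$ as $t\to\infty$ for each $\rho$. Then $w$ is bounded by a $\mathcal{KL}$ function.

*Proof.* Put $w(\rho,t)=w(\rho,0)$ for $t<0$, and take $\rho e^{-t}+\int_1^2\!\int_0^1w(u\rho,t-v)\,dv\,du$. ∎

## III. Problem statement

We make two standing hypotheses. The first concerns the modes.

**Assumption 1.** Each mode is SIIOS with functions $\beta_q\in\mathcal{KL}$ and $\gamma\in\mathcal K$. Moreover, $\beta_q(s,0)>s$ for $s>0$, and all the $\beta_q$ are bounded by one $\bar\beta\in\mathcal{KL}$.

For finite $Q$ this is Assumption 1 of [1], with the normalization adopted there. We write
$$\sigma(s)=\bar\beta(s,0),\qquad \Phi_\varepsilon(s)=\sigma(s)+\varepsilon.$$
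The second hypothesis describes the supervisor.

**Assumption 2.** A symmetric irreflexive relation $\sim$ is given on $Q$, and every label has a neighbor. Each label has a closed *window* $W_q\subset\mathbb R_+$ and a lower semicontinuous *dwell-time function* $T_q:W_q\to\mathbb R_+$. Every compact subset of $(0,\infty)$ meets only finitely many windows.

Consider a continuous solution with switching times $0=t_0<t_1<\cdots$, finite or infinite in number, which follows mode $q_j$ on $[t_j,t_{j+1})$. Put $s_j=|y(t_j)|$. The solution is *admissible* if
$$q_{j-1}\sim q_j,\qquad s_j\in W_{q_j},\qquad t_{j+1}-t_j\ge T_{q_j}(s_j)\qquad(j\ge1). \tag{4}$$
Nothing is required on the first interval, and the supervisor may postpone a permitted switch. Since the modes are forward complete, the solution exists for all times unless the $t_j$ accumulate. They cannot accumulate if the $T_q$ have a common positive lower bound.

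The problem is to decide from $\beta_q$, $\gamma$ and the supervisor whether the admissible solutions satisfy an SIIOS estimate, and with which gain.

A *node* is a pair $u=(q,s)$ with $s\in W_q$. Its *level* is $|u|=s$, and we put
$$g(u)=\beta_q(s,T_q(s)).$$
For $\varepsilon\ge0$ we write $u\to_\varepsilon v$ if the labels of $u$ and $v$ are neighbors and $|v|\le g(u)+\varepsilon$. A sequence of such steps is an *$\varepsilon$-chain*. A pair with $u\to_\varepsilon v\to_\varepsilon u$ is an *$\varepsilon$-loop*. Define
$$\ell(\varepsilon)=\sup\{|u|:\ u\text{ belongs to an }\varepsilon\text{-loop}\}.$$
The *two-point criterion* is
$$\ell(0)=0\qquad\text{and}\qquad \ell(\varepsilon)<\infty\ \text{ for all }\varepsilon>0. \tag{5}$$

Call a node an *$\varepsilon$-seed* if it belongs to an $\varepsilon$-loop or has level at most $\varepsilon$. Let $R(\varepsilon)$ consist of the $\varepsilon$-seeds and all nodes reached from them by $\varepsilon$-chains. The gain will be expressed through
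$$\Gamma(\varepsilon)=\varepsilon+\sup\{\beta_q(s,0):\ (q,s)\in R(\varepsilon)\}. \tag{6}$$
Both $\ell$ and $\Gamma$ are nondecreasing, and $\ell\le\Gamma$.

**Remark 1.** Suppose that $Q$ is finite and that no two neighbors both have unbounded windows. Then one node of every loop has level at most some constant $\Lambda$, so $\ell(\varepsilon)\le\Phi_\varepsilon(\Lambda)$. In this case (5) reduces to $\ell(0)=0$.

**Remark 2.** Suppose that all windows equal $\mathbb R_+$ and that the functions $g_q=g(q,\cdot)$ are nondecreasing. Then $\ell(0)=0$ means that $g_p(g_q(s))<s$ for all $s>0$ and $p\sim q$. An individual mode need not contract during its dwell time.

## IV. Supervisory output control

### A. General supervisors

**Theorem 1.** Let Assumptions 1 and 2 and condition (5) hold. Then:

(i) $\Gamma$ is finite, and $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$;

(ii) for each $\eta>0$ there is $\beta_\eta\in\mathcal{KL}$ such that every admissible solution satisfies, on its interval of existence,
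$$|y(t)|\le\max\Big\{\beta_\eta(|y(0)|,t),\ \Gamma\big((1+\eta)\,\gamma(S[d,0,t])\big)\Big\}. \tag{7}$$

In particular, the admissible solutions satisfy an SIIOS estimate.

The next lemma explains why only pairs of nodes matter.

**Lemma 2.** Let $u_1,\dots,u_n$ be an $\varepsilon$-chain and let $e\ge\varepsilon$.

(i) For $j\le n-2$, either $(u_j,u_{j+1})$ is an $e$-loop, or $|u_{j+2}|<|u_j|-(e-\varepsilon)$.

(ii) All levels of the chain are at most $\Phi_\varepsilon(\max\{|u_1|,\ell(\varepsilon)\})$.

*Proof.* We have $u_j\to_e u_{j+1}$, and $\sim$ is symmetric. Hence, if the pair is not an $e$-loop,
$$|u_j|>g(u_{j+1})+e\ge|u_{j+2}|+e-\varepsilon.$$
This proves (i). The bound in (ii) is clear for $u_1$ and $u_2$. By (i) with $e=\varepsilon$, either $|u_{j+2}|<|u_j|$, or $|u_{j+1}|\le\ell(\varepsilon)$ and so $|u_{j+2}|\le\Phi_\varepsilon(\ell(\varepsilon))$. Induction gives (ii). ∎

*Proof of Theorem 1(i).* By Lemma 2,
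$$\Gamma(\varepsilon)\le\Phi_\varepsilon\big(\Phi_\varepsilon(\max\{\varepsilon,\ell(\varepsilon)\})\big).$$
It suffices to show that $\ell(\varepsilon)\to0$. Otherwise there are $r>0$ and $\varepsilon_n$-loops $(u_n,v_n)$ with $\varepsilon_n\to0$ and $|u_n|\ge r$. For large $n$ both levels are at most $\ell(1)$, and $|v_n|\ge\sigma^{-1}(r/2)$. By Assumption 2 we may pass to a subsequence along which the labels are constant and the levels converge within their windows.

The function $g$ is upper semicontinuous on each window. Indeed, $T_q$ is lower semicontinuous, while $\beta_q$ is continuous and nonincreasing in time. The limit pair is therefore a $0$-loop with a level at least $r$. This contradicts (5).

*Proof of (ii).* Put $\kappa=\eta/(1+\eta)$. Fix $\rho>0$ and set $e_1=\sigma(\rho)/\kappa$. Consider an admissible solution with $|y(0)|\le\rho$, a time $t\in[t_n,t_{n+1})$, and a number $e>0$ such that
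$$\gamma(S[d,0,t])\le\varepsilon:=(1-\kappa)e.$$
Assumption 1, applied from time $t_j$, gives
$$|y(t')|\le\beta_{q_j}(s_j,t'-t_j)+\varepsilon,\qquad t_j\le t'\le\min\{t_{j+1},t\}. \tag{8}$$
By (4), the nodes $u_j=(q_j,s_j)$, $1\le j\le n$, form an $\varepsilon$-chain. If one of them is an $e$-seed, then $u_n\in R(e)$, and (8) yields
$$|y(t)|\le\Gamma(e). \tag{9}$$

Suppose first that $e\ge e_1$. Then $|y|\le\sigma(\rho)+\varepsilon\le e$ up to time $\min\{t,t_1\}$. Either $n=0$ or $u_1$ is an $e$-seed, and (9) holds in both cases.

Now fix $e_0\in(0,e_1)$ and let $e_0\le e\le e_1$. By Lemma 2(ii), the levels $s_0,\dots,s_n$ are at most
$$\Lambda=\Phi_{e_1}\big(\max\{\Phi_{e_1}(\rho),\ell(e_1)\}\big).$$
Choose $\tau>0$ with $\bar\beta(\Lambda,\tau)\le\kappa e_0$, and an integer $N\ge\Lambda/(\kappa e_0)$. These depend only on $\rho$, $e_0$ and $\eta$. Inequality (9) holds in each of the following cases.

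- If $t-t_n\ge\tau$, then (8) gives $|y(t)|\le e$.
- If $t_{j+1}-t_j\ge\tau$ for some $j<n$, then $s_{j+1}\le e$, so $u_{j+1}$ is an $e$-seed.
- If $n\ge2N+1$, then one of $(u_1,u_2),(u_3,u_4),\dots,(u_{2N-1},u_{2N})$ is an $e$-loop. Otherwise Lemma 2(i) would give $s_{2N+1}<s_1-N\kappa e\le0$.

One of these cases occurs whenever $t\ge(2N+1)\tau$.

Let $w(\rho,t)$ be the supremum of $|y(t')|$ over all admissible solutions with $|y(0)|\le\rho$ and all $t'\ge t$ at which
$$|y(t')|>\Gamma\big((1+\eta)\gamma(S[d,0,t'])\big).$$
Apply (9) at time $t'$ with $e=\max\{e_i,(1+\eta)\gamma(S[d,0,t'])\}$. For $i=1$ we obtain $w(\rho,0)\le\Gamma(\sigma(\rho)/\kappa)$. For $i=0$ we obtain $w(\rho,t)\le\Gamma(e_0)$ when $t\ge(2N+1)\tau$. As $e_0$ is arbitrarily small, item (i) and Lemma 1 give (7).

Finally, $\Gamma$ is nondecreasing, so by (i) it is bounded by a $\mathcal K_\infty$ function. ∎

We turn to the converse. The families constructed below have a separate system for each label.

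**Theorem 2.** Let Assumption 2 hold with $T_q(s)>0$ at every node. Let $\gamma\in\mathcal K$, and let the $\beta_q$ be of Lyapunov type with a common $\mathcal{KL}$ bound.

(i) Suppose that $\ell(0)>0$. Then there is a smooth planar family, independent of $d$ and satisfying Assumption 1, that has an admissible solution on $\mathbb R_+$ whose output does not tend to zero. Each switch of this solution occurs exactly when the dwell time expires.

(ii) Let $S$ be the supremum norm. There is a smooth planar family satisfying Assumption 1 with the following property. If its admissible solutions satisfy an SIIOS estimate with gain $\tilde\gamma$, then
$$\tilde\gamma(\delta)\ge\Gamma(e)\qquad\text{whenever }0\le e<\gamma(\delta). \tag{10}$$

To prove this we need systems that follow a prescribed chain, yet obey the given estimate from every initial state and for every disturbance.

**Lemma 3.** Let $\beta$ have the form (3) and let $\gamma\in\mathcal K$. Let $I_j=[z_j,z_j+\tau_j]$, $\tau_j>0$, be a locally finite family of disjoint intervals. Let $s_j,r_j>0$ and $\delta_j\ge0$ satisfy, for each $j$,
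$$r_j\le\beta(s_j,\tau_j)\qquad\text{or}\qquad r_j<\beta(s_j,\tau_j)+\gamma(\delta_j).$$
Then there is a smooth forward complete system $\dot z=1$, $\dot y=F(z,y,d)$ on $\mathbb R\times(0,\infty)$ such that:

(i) all solutions satisfy $y(t)\le\beta(y(0),t)+\gamma(\|d\|_{[0,t)})$;

(ii) the solution from $(z_j,s_j)$ with $|d|\equiv\delta_j$ satisfies $y(\tau_j)=r_j$, and $y(t)<\max\{\beta(s_j,0),r_j\}$ for $0\le t<\tau_j$.

If the first alternative holds for all $j$, then $F$ is independent of $d$. If $\beta(s,t)=kse^{-\lambda t}$, the system extends smoothly to $y\in\mathbb R$, with (i) valid for $|y|$.

*Proof.* Enclose the $I_j$ in a locally finite family of disjoint bounded open intervals $O_j$. Choose a smooth $\varphi:\mathbb R\to[0,1]$, supported in their union, with $\varphi(z_j)=1$ and $\varphi=0$ on $O_j\cap[z_j+\tau_j/2,\infty)$. Put
$$U=(1-\varphi(z))A(y)+\varphi(z)B(y).$$
The map $(z,y)\mapsto(z,U)$ is a diffeomorphism onto $\mathbb R^2$, and $A(y)\le U\le B(y)$. In these coordinates the system will be
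$$\dot z=1,\qquad \dot U=-\lambda+\sum_j\Big(P_j(z)\,\zeta_j(y)\,\psi_j(|d|)-D_j(z)\Big). \tag{11}$$
Here $P_j,D_j\ge0$ are smooth with compact support in $O_j$, and $\zeta_j,\psi_j$ are smooth with values in $[0,1]$. The right-hand side is bounded for bounded $z$, so the system is forward complete.

*Choice of the functions.* Fix $j$ and drop it from the notation, except in $z_j$. Put $v=\beta(s,\tau)$ and $z^*=z_j+\tau$.

If $r\le v$, take $P=0$, and take $D$ supported in $I$ with $\int D=A(v)-A(r)$.

If $r>v$, then $r-v<\gamma(\delta)$. Choose $\delta'\in(0,\delta)$ and $0<v_-<v<r<v_+$ with $v_+-v_-<\gamma(\delta')$. Next choose $\nu>0$ so small that $J=[z^*-\nu,z^*+2\nu]$ lies in $O\cap(z_j+\tau/2,\infty)$ and
$$A(v)+\lambda\nu<A(r),\qquad v_+-A^{-1}\big(A(v_-)-3\lambda\nu\big)\le\gamma(\delta'). \tag{12}$$
Then choose the four functions as follows.

- $\zeta$ is supported in $(v_-,v_+)$ and equals $1$ on $[v,r]$.
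- $\psi$ vanishes on $[0,\delta']$, and $\psi(\delta)=1$.
- $P$ is supported in $[z^*-\nu,z^*+\nu]$ and is nondecreasing up to $z^*$, with $\int_{z^*-\nu}^{z^*}P=A(r)-A(v)$.
- $D$ is supported in $[z^*+\nu,z^*+2\nu]$, with $\int_{\mathbb R}D=\int_{\mathbb R}P$.

Thus $P$ pushes the output up, and $D$ removes the effect immediately afterwards.

*Proof of (i).* Fix a solution and a time $t$. The $j$th summand in (11) has a nonpositive integral over $[0,t]$, unless $z(t)\in J_j$ and the term $P_j\zeta_j\psi_j$ is positive on a subset of $[0,t]$ of positive measure. If this exception occurs for no $j$, then
$$A(y(t))\le U(t)\le U(0)-\lambda t\le B(y(0))-\lambda t, \tag{13}$$
that is, $y(t)\le\beta(y(0),t)$.

Otherwise it occurs for exactly one $j$, and $\|d\|_{[0,t)}>\delta'$. Let $t'$ be the essential infimum of that subset. Then (13) holds at $t'$, and by continuity $z(t')\in J$ and $y(t')\in[v_-,v_+]$. On $J$ we have $U=A(y)$, and $y$ decreases whenever $y\ge v_+$. Hence $y(t)\le v_+$. Since $t-t'\le3\nu$,
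$$A\big(\beta(y(0),t)\big)=B(y(0))-\lambda t\ge A(y(t'))-3\lambda\nu\ge A(v_-)-3\lambda\nu.$$
By (12), $y(t)-\beta(y(0),t)\le\gamma(\delta')$, which proves (i).

*Proof of (ii).* We have $U(0)=B(s)$ and $B(s)-\lambda\tau=A(v)$. If $r\le v$, integration gives $A(y(\tau))=U(\tau)=A(r)$, and (13) gives the strict bound.

If $r>v$, consider
$$\bar U(t)=B(s)-\lambda t+\int_{z_j}^{z_j+t}P.$$
On $[\tau-\nu,\tau]$ this function is convex and at least $A(v)$. By (12) it starts below $A(r)$, and it ends at $A(r)$. The corresponding output thus lies in $[v,r)$ until it reaches $r$ at time $\tau$. In particular $\zeta=1$ along it on this interval, so $\bar U$ is the solution of (11). On $[0,\tau-\nu]$ the strict bound follows from (13).

Finally, if $A=\ln y$ and $B=\ln(ky)$, then $\dot y$ equals $y$ times the right-hand side of the equation for $U$, minus $y\varphi'(z)\ln k$. This formula is smooth on $y\in\mathbb R$ once we set $\zeta_j=0$ for $y\le0$. For $y<0$, (13) holds with $|y|$ in place of $y$. ∎

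With the state $x=(z,\ln y)$, all the systems of Lemma 3 have the form (1) on $\mathbb R^2$, with the same output map.

*Proof of Theorem 2(i).* Take a $0$-loop $(p,s),(q,r)$ with $s>0$. Then $r>0$ as well, since $g$ vanishes at level zero. Cut the half-line $z\ge0$ into consecutive intervals of lengths $T_p(s),T_q(r),T_p(s),\dots$.

Apply Lemma 3 to $\beta_p$ and the odd intervals, carrying $s$ to $r$. Apply it to $\beta_q$ and the even intervals, carrying $r$ to $s$. For the other labels apply it with no intervals. These systems do not depend on $d$, so they satisfy Assumption 1 for every norm $S$. Start from $(z,y)=(0,s)$ in mode $p$ and switch at the endpoints of the intervals. This gives the required solution.

*Proof of (ii).* A *$\delta$-script* consists of labels $q_0\sim\dots\sim q_n$, durations $\tau_0,\dots,\tau_n>0$ and levels $s_0,\dots,s_{n+1}>0$ such that
$$s_{j+1}<\beta_{q_j}(s_j,\tau_j)+\gamma(\delta)\qquad(0\le j\le n),$$
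with $s_j\in W_{q_j}$ for $1\le j\le n$ and $\tau_j\ge T_{q_j}(s_j)$ for $1\le j<n$.

Any countable collection of scripts is realized by a single family. To see this, lay the scripts along the $z$-axis with unit gaps between them, and apply Lemma 3 to each label and the intervals that carry it. Each script is then the initial part of an admissible solution with $|d|\equiv\delta$.

Fix positive rationals $\delta,e,r$ with $e<\gamma(\delta)$ and $r<\Gamma(e)$. We claim that there are $\delta$-scripts of arbitrarily large total duration that have a common initial level and the final level $r$.

If $r\le e$, one long piece from $1$ to $r$ will do. Otherwise there is $(q,s)\in R(e)$ with $s>0$ and $r<\beta_q(s,0)+e$. Take an $e$-chain from an $e$-seed $u$ to $(q,s)$. We may assume that all its levels are positive, because any successor of a node of level zero is itself a seed. Traverse the chain with durations equal to the dwell times. End with a sufficiently short piece of label $q$ from $s$ to $r$.

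It remains to lengthen this script. If $|u|\le e$, precede it by an arbitrarily long piece from $1$ to $|u|$, with a label that neighbors that of $u$. If $|u|>e$, then $u$ belongs to an $e$-loop whose other level is positive, and we precede the script by arbitrarily many turns of this loop. The claim follows.

Realize a sequence of such scripts for every triple $(\delta,e,r)$ in one family. An SIIOS estimate with functions $\tilde\beta,\tilde\gamma$ gives $r\le\tilde\beta(s_0,t)+\tilde\gamma(\delta)$ for arbitrarily large $t$. Hence $r\le\tilde\gamma(\delta)$. This proves (10) for positive rational $\delta$ and $e$. The general case follows from the continuity of $\gamma$ and the monotonicity of $\tilde\gamma$ and $\Gamma$. ∎

**Corollary 1.** Let the hypotheses of Theorem 2 hold. Suppose either that $S$ is the supremum norm and $\gamma\in\mathcal K_\infty$, or that the supervisor is as in Remark 1. Then (5) holds if and only if, for every family satisfying Assumption 1 with the given $\beta_q$ and $\gamma$, the admissible solutions satisfy an SIIOS estimate.

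*Proof.* Sufficiency is Theorem 1, and Theorem 2(i) shows that $\ell(0)=0$ is necessary. Finiteness of $\ell$ follows from (10) and $\ell\le\Gamma$ in the first case, and from Remark 1 in the second. ∎

As $\eta\to0$, the upper bound (7) and the lower bound (10) meet whenever $\Gamma$ is continuous at $\gamma(\delta)$. In this sense $\Gamma\circ\gamma$ is the worst-case gain for the supremum norm.

### B. Dwell-time supervisor

We now specialize to the supervisor of [1]. Let $Q=\{0,\dots,M\}$ with $M\ge1$, and let
$$0=\Delta_0<\dots<\Delta_M<\Delta_{M+1}=\infty.$$
Choose thresholds $c_q\in(0,\Delta_{q+1})$ for $q<M$, and put $c_M=\infty$. Each $T_q$ is defined on $[\Delta_q,\Delta_{q+1})$ and takes values in $[T_{\min},T_{\max}]\subset(0,\infty)$. The initial label is determined by $s_0\in[\Delta_{q_0},\Delta_{q_0+1})$, and
$$t_{j+1}=\inf\big\{t\ge t_j+T_{q_j}(s_j):\ |y(t)|\in[\Delta_p,c_p)\text{ for some }p\ne q_j\big\}, \tag{14}$$
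where $y$ is continued in mode $q_j$. Let $W_p$ be the closure of $[\Delta_p,c_p)$, which may be empty. These sets are disjoint, and $q_{j+1}$ is defined by $s_{j+1}\in W_{q_{j+1}}$.

Our only condition on the thresholds is
$$\mu:=\min_{q<M}\big(\Delta_{q+1}-\beta_q(c_q,T_{\min})\big)>0. \tag{15}$$
In [1] the thresholds solve $\beta_q(c_q,0)=\Delta_{q+1}$, so (15) holds for every $T_{\min}>0$. The further hypothesis $\beta_q(\Delta_{q+1},0)\le\Delta_{q+2}$ of [1] is not needed.

The solutions of (14) are admissible for the complete graph and the constant dwell time $T_{\min}$. By (15) there is no $0$-loop, so Theorem 1 applies. Since (14) never postpones a switch, more can be said. Put
$$\varepsilon_*=\min\{\mu/2,\ c_0/2,\ \gamma(1)\},\qquad C(\varepsilon)=\Phi_\varepsilon(\Phi_\varepsilon(\Delta_M)).$$

**Theorem 3.** Let Assumption 1 and (15) hold. Then the system (1), (14) has the following properties.

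(i) It is SIIOS. More precisely, there is $\beta_*\in\mathcal{KL}$ such that, with $\varepsilon=\gamma(S[d,0,t])$,
$$|y(t)|\le\beta_*(|y(0)|,t)+\begin{cases}\varepsilon,&\varepsilon\le\varepsilon_*,\\ C(\varepsilon),&\varepsilon>\varepsilon_*.\end{cases} \tag{16}$$

(ii) If $\gamma(S[d,t^*,\infty])<\mu$, at most $M+1$ switches occur after $t^*$. If $b=0$, the total number of switches is at most $(M+1)(1+S[d,0,\infty]/\delta_*)$, for any $\delta_*>0$ with $\gamma(\delta_*)\le\mu$.

(iii) If $S[d,t,\infty]\to0$ as $t\to\infty$, which is always the case when $b=0$, then $y(t)\to0$.

*Proof of (i).* Forward completeness follows from $T_{\min}>0$. Let $t\in[t_n,t_{n+1})$. Note that $s_j<\Delta_M$ whenever $q_j<M$. If $1\le j\le n$ and $q_j=M$, then $q_{j-1}<M$, so $s_j\le\Phi_\varepsilon(\Delta_M)$. Hence
$$s_j\le\Phi_\varepsilon(\Delta_M)\quad(1\le j\le n),\qquad |y(t)|\le C(\varepsilon)\quad\text{if }n\ge1. \tag{17}$$
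For $n=0$ we have $|y(t)|\le\bar\beta(|y(0)|,t)+\varepsilon$. This proves the second case of (16), for any $\beta_*\ge\bar\beta$.

Suppose that $j\ge1$ and $q_{j+1}>q_j$. Then $s_j\le c_{q_j}$ and $s_{j+1}\ge\Delta_{q_j+1}$, so (15) forces
$$\gamma(S[d,t_j,t_{j+1}])\ge\mu. \tag{18}$$

Now let $\varepsilon\le\varepsilon_*$ and $|y(0)|\le\rho$. By (18), $q_1>q_2>\dots>q_n$, so $n\le M+1$. Put $\Lambda=\max\{\rho,\Phi_{\varepsilon_*}(\Delta_M)\}$, and choose $\tau\ge T_{\max}$ with $\bar\beta(\Lambda,\tau)<c_0/2$.

We claim that $t_{j+1}-t_j\le\tau$ for $j<n$. Otherwise $|y|<c_0$ on $[t_j+\tau,t_{j+1}]$. If $q_j\ne0$, rule (14) would then have switched by time $t_j+\tau$. If $q_j=0$, this contradicts $s_{j+1}\ge\Delta_1$. The claim gives
$$|y(t)|-\varepsilon\le\bar\beta\big(\Lambda,(t-(M+1)\tau)_+\big).$$
If moreover $\sigma(\rho)<c_0/2$, then $q_0=0$ and no switch occurs up to $t$. In that case $|y(t)|-\varepsilon\le\sigma(\rho)$.

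Let $w(\rho,t)$ be the supremum of $\big(|y(t')|-\gamma(S[d,0,t'])\big)_+$ over solutions with $|y(0)|\le\rho$ and times $t'\ge t$ with $\gamma(S[d,0,t'])\le\varepsilon_*$. The last two bounds show that Lemma 1 applies to $w$. This proves (16). Its last term is at most $\varepsilon+\varepsilon C(\varepsilon)/\varepsilon_*$, which is a $\mathcal K_\infty$ function of $\varepsilon$.

*Proof of (ii).* At most $M$ consecutive switches can lower the label. If $\gamma(S[d,t^*,\infty])<\mu$, then by (18) every switch after $t^*$, except possibly the first, lowers it. If $b=0$, then $S$ is additive over adjacent intervals. By (18), at most $S[d,0,\infty]/\delta_*$ switches after $t_1$ raise the label. Both counts follow.

*Proof of (iii).* By (ii), switching stops. Apply Assumption 1 from any later time $t'$. This gives $\limsup_{t\to\infty}|y(t)|\le\gamma(S[d,t',\infty])$, and we let $t'\to\infty$. ∎

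**Remark 3.** The two overshoots in $C$ can both occur. Take $M=1$, $\Delta_1=1$, $\beta_q(s,t)=10se^{-t}$, $T_q\equiv0.1$ and $d\equiv0$. By Lemma 3, mode $0$ can carry the output from $0.9$ to $8$ in time $0.1$, and mode $1$ can then carry it to $70$ in time $0.1$. The bound $\sigma(\max\{2\Delta_M,|y(0)|\})$ stated in [1, Theorem 1(i)] equals $20$ here, so it needs to be corrected as in (17).

It is suggested in [1] that modes which are only IOS call for a detectability hypothesis. For the present supervisor, the output-Lagrange property of [15] is enough.

**Theorem 4.** Let $b>0$. In place of Assumption 1, suppose that each mode is IOS with functions $\bar\beta$ and $\gamma$, and satisfies
$$|y(t)|\le\sigma_q(|y(0)|)+\gamma(S[d,0,t]),\qquad \sigma_q\in\mathcal K_\infty,\quad\sigma_q(s)\ge s. \tag{19}$$
Suppose that $\mu:=\min_{q<M}(\Delta_{q+1}-\sigma_q(c_q))>0$. Then the system (1), (14) is IOS. All conclusions of Theorem 3 other than SIIOS hold, with $\sigma=\max_q\sigma_q$ and with $|x(0)|$ in place of $|y(0)|$ in (16).

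*Proof.* Inequalities (17) and (18) follow from (19) as before. So do items (ii) and (iii) and the second case of (16).

Let $\varepsilon\le\varepsilon_*$, so that $\|d\|_{[0,t)}\le1/b$, and let $|x(0)|\le\rho_0$. For a forward complete system, the states reachable from a compact set in bounded time with inputs in a compact set form a bounded set [19, Proposition 5.1]. We may thus choose recursively $\tau_j\ge T_{\max}$ and $\rho_{j+1}\ge\rho_j$ with two properties. First, $\bar\beta(\rho_j,\tau_j)<c_0/2$. Second, every mode started in $|x|\le\rho_j$ with $\|d\|\le1/b$ stays in $|x|\le\rho_{j+1}$ for time $\tau_j$.

The claim in the proof of Theorem 3(i) now gives, by induction, $t_{j+1}-t_j\le\tau_j$ and $|x(t_{j+1})|\le\rho_{j+1}$ for $j<n$. Since $n\le M+1$,
$$|y(t)|-\varepsilon\le\bar\beta\big(\rho_{M+1},(t-\tau_0-\dots-\tau_M)_+\big).$$
If $\bar\beta(\rho_0,0)<c_0/2$, no switch occurs and $|y(t)|-\varepsilon\le\bar\beta(\rho_0,0)$. Lemma 1 concludes the proof as before. ∎

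For instance, the mode $\dot y=(d-y)/(1+w^2)$, $\dot w=0$ is IOS and satisfies (19) in the supremum norm. It is neither SIIOS nor detectable.

### C. Hysteresis supervisor

The hysteresis supervisor of [1] is rule (14) with $T_q\equiv0$ and with $p$ restricted to $q_j\pm1$. Its thresholds again solve $\beta_q(c_q,0)=\Delta_{q+1}$. If two consecutive windows are nonempty, the nodes $(q,c_q)$ and $(q+1,\Delta_{q+1})$ then form a $0$-loop.

The following two examples satisfy the hypotheses of [1]. Both use the supremum norm and
$$M=1,\qquad\Delta_1=2,\qquad c_0=1,\qquad\beta_q(s,t)=2se^{-t},\qquad\gamma(s)=s.$$

**Example 1 (loss of stability).** The state is $(z,y)\in\mathbb R^2$, and mode $1$ is $\dot z=1$, $\dot y=-y$. Mode $0$ is given by Lemma 3 with
$$s_j=1,\qquad r_j=2,\qquad\tau_j=1/j,\qquad\delta_j=2/j\qquad(j\ge1),$$
and with gaps of length $\ln2$ between consecutive intervals. The lemma applies because $2<2e^{-1/j}+2/j$.

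Start from $(z_N-\ln2,\,2)$. Take $d=\delta_j$ while $z\in I_j$, $j\ge N$, and $d=0$ otherwise. In each gap the output falls from $2$ to $1$ in mode $1$. In each $I_j$ it follows mode $0$ and first returns to $2$ at the right endpoint. This is therefore the supervised solution. We have $\|d\|=2/N$ and $d(t)\to0$, yet $\limsup|y(t)|\ge2$. As $N$ is arbitrary, the closed loop is neither IOS nor SIIOS.

**Example 2 (finite escape).** Take the modes
$$\begin{aligned}q=0:&\quad \dot y=(1+w_2^2)(d-y),&&\dot w_1=1+w_2^2,&&\dot w_2=0;\\ q=1:&\quad \dot y=-(1+w_1^2)\,y,&&\dot w_1=0,&&\dot w_2=1+w_1^2.\end{aligned}$$
Both are forward complete and satisfy $|y(t)|\le|y(0)|e^{-t}+\|d\|_{[0,t)}$. Let $d\equiv3$, $y(0)=2$ and $w(0)=0$.

Each descent from $2$ to $1$ lasts $\ln2/(1+w_1^2)$ and adds $\ln2$ to $w_2$. Each ascent lasts $\ln2/(1+w_2^2)$ and adds $\ln2$ to $w_1$. The durations are summable, so $w$ escapes in finite time. Hence the forward completeness asserted in [1, Theorem 2] needs an additional hypothesis.

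**Theorem 5.** Let Assumption 1 hold, and use the hysteresis supervisor.

(i) If $\beta_q(c_q,0)<\Delta_{q+1}$ for all $q<M$, the solutions satisfy an SIIOS estimate on their intervals of existence.

(ii) If $|h(x)|\to\infty$ as $|x|\to\infty$, the closed loop is forward complete. If in addition $b>0$ and $\beta_q(c_q,0)\le\Delta_{q+1}$ for all $q<M$, it is SIIOS.

*Proof of (i).* The solutions are admissible for the graph $q\sim q+1$ with zero dwell times. There is no $0$-loop, so Remark 1 and Theorem 1 apply.

*Proof of (ii).* The proof of (17) did not use the dwell time. Thus $x$ stays in a compact set after $t_1$, and $|y|$ is Lipschitz in time there. Distinct windows are at positive distance from one another. Hence $t_{j+1}-t_j\ge\tau$ for all $j\ge1$ and some $\tau>0$, which gives forward completeness.

Let $b>0$ and $S[d,0,t]\le1$. On $[t_1,t]$ we have $|y|\le C(\gamma(1))$ and, almost everywhere, $|d|\le1/b$. So up to time $t$ the constant $\tau$ can be chosen independently of the solution. The solution is then the initial part of one that is admissible for the dwell time $\tau$. Since $\beta_q(c_q,\tau)<\Delta_{q+1}$, Theorem 1 gives an estimate of the form (2) in this case.

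If $S=S[d,0,t]>1$, then (17) gives $|y(t)|\le\bar\beta(|y(0)|,t)+S\,C(\gamma(S))$. Adding the two estimates completes the proof. ∎

## V. Applications

### A. Design of windows for exponential estimates

For exponential estimates the criterion becomes a finite list of inequalities.

**Corollary 2.** Let $Q$ be finite, and let $\beta_q(s,t)=k_qse^{-\lambda_qt}$ with $k_q>1$ and $\lambda_q>0$. Let the dwell times $T_q>0$ be constant. Let the windows be nonempty intervals $W_q=[l_q,c_q]\cap\mathbb R_+$, with $l_q\ge0$ and $0<c_q\le\infty$. Put $G_q=k_qe^{-\lambda_qT_q}$. For any norm $S$, admissible switching preserves SIIOS for all families satisfying Assumption 1 if and only if every pair $p\sim q$ satisfies
$$G_pc_p<l_q\qquad\text{or}\qquad G_qc_q<l_p\qquad\text{or}\qquad G_pG_q<1. \tag{20}$$
If (20) fails, there is a family of planar linear modes with $y=x$ that satisfies Assumption 1 and has a nonzero periodic admissible solution.

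*Proof.* Nodes $(p,s)$ and $(q,r)$ of positive level form a $0$-loop exactly when $1/G_q\le r/s\le G_p$. The ratio $r/s$ ranges over $[l_q/c_p,\,c_q/l_p]\cap(0,\infty)$. These two ranges are disjoint exactly when (20) holds. Thus (20) is equivalent to $\ell(0)=0$.

If one of the two windows is bounded, so are the $\varepsilon$-loops on this pair. If both are unbounded, (20) forces $G_pG_q<1$. The loops are then bounded because $s\le G_q(G_ps+\varepsilon)+\varepsilon$. Theorem 1 now gives sufficiency.

For necessity we use the classical pair of elliptic spirals, *cf.* [3]. Given a $0$-loop as above, choose $\nu_p\ge\lambda_p$ and $\nu_q\ge\lambda_q$ with $k_pe^{-\nu_pT_p}s=r$ and $k_qe^{-\nu_qT_q}r=s$. Let modes $p$ and $q$ have the matrices
$$-\nu_pI+\frac{\pi}{2T_p}\begin{pmatrix}0&-1/k_p\\k_p&0\end{pmatrix},\qquad -\nu_qI+\frac{\pi}{2T_q}\begin{pmatrix}0&-k_q\\1/k_q&0\end{pmatrix}, \tag{21}$$
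and let any other mode $i$ be $\dot x=-\lambda_ix$. The flows of (21) are conjugate to damped rotations by diagonal matrices of condition numbers $k_p$ and $k_q$. So Assumption 1 holds. Alternating the two modes for the times $T_p$ and $T_q$ gives
$$(s,0)\mapsto(0,r)\mapsto(-s,0)\mapsto(0,-r)\mapsto(s,0).\qquad∎$$

The first two inequalities in (20) separate the windows, while the third is a slow-switching condition. Different pairs of neighbors may rely on different inequalities.

**Example 3.** Let four modes have the estimate $4se^{-t}$, and let the desired partition points be $1$, $3$ and $9$. The thresholds of [1] leave both middle windows empty. The slow-switching condition requires a common dwell time $T>\ln4$. By Corollary 2, $T=\ln2$ suffices with the windows $[0,0.45]$, $[1,1.4]$, $[3,4.4]$ and $[9,\infty)$.

**Remark 4.** The modes (21) also show that (19) cannot simply be omitted from Theorem 4. Take $M=1$, $(p,q)=(0,1)$, $y=x_2$, and equal parameters with $ke^{-\nu T}>1$. Both modes are exponentially stable, hence IOS. Whatever $c_0$ and $\Delta_1$ are, the solution of (14) from $(s,0)$ with $s$ large switches every $T$ units of time and diverges.

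### B. The optimal gain of the dwell-time supervisor

We finally compute the price of a short dwell time for the supervisor of [1] itself.

**Corollary 3.** Let Assumption 1 hold with $\beta_q(s,t)=kse^{-\lambda t}$. Use rule (14) with $c_q=\Delta_{q+1}/k$ and $T_q\equiv T>0$. Put $\vartheta=e^{-\lambda T}$. Then
$$|y(t)|\le k\Big(\frac k\vartheta\Big)^{M+1}e^{-\lambda t}\,|y(0)|+\Big(1+\frac{k}{1-\vartheta}\Big)\gamma(S[d,0,t]). \tag{22}$$
Suppose that $S$ is the supremum norm, $\gamma\in\mathcal K_\infty$ and $\Delta_1<c_1$. Then no coefficient smaller than $1+k/(1-\vartheta)$ is valid for all such families, whatever $\mathcal{KL}$ function replaces the first term.

*Proof.* Let $t\in[t_n,t_{n+1})$, $\varepsilon=\gamma(S[d,0,t])$ and $L=\varepsilon/(1-\vartheta)$. Let $1\le j<n$. If $q_{j+1}<q_j$, then $s_{j+1}<s_j$. If $q_{j+1}>q_j$, then
$$s_{j+1}\le\vartheta\Delta_{q_j+1}+\varepsilon\le\vartheta s_{j+1}+\varepsilon,$$
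so $s_{j+1}\le L$.

If $s_n\le L$, then $|y(t)|\le kL+\varepsilon$, and (22) holds. Otherwise the preceding dichotomy shows that $s_1,\dots,s_n$ all exceed $L$ and that $q_1>\dots>q_n$. Thus $n\le M+1$. For $0\le j<n$ we have $\varepsilon<(1-\vartheta)s_{j+1}$, so Assumption 1 gives
$$s_{j+1}\le(k/\vartheta)\,s_j\,e^{-\lambda(t_{j+1}-t_j)}.$$
Multiplying these inequalities, and using Assumption 1 on the last interval, proves (22).

For optimality, let $0<G<1+k/(1-\vartheta)$. Choose $\delta$ with $\gamma(\delta)$ slightly larger than $(1-\vartheta)\Delta_1$, so that there is $r$ with
$$G\gamma(\delta)<r<k\Delta_1+\gamma(\delta).$$
For $s<c_0$ close to $c_0$ we have $\Delta_1<k\vartheta s+\gamma(\delta)$ and $s<k\vartheta\Delta_1+\gamma(\delta)$.

Consider the $\delta$-scripts that start at $(0,s)$, alternate between $(0,s)$ and $(1,\Delta_1)$ with durations $T$, and end with a piece of label $1$ from $\Delta_1$ to $r$ that is shorter than $T$. Realize arbitrarily long ones in a single family, as in the proof of Theorem 2(ii). Their switches are exactly those prescribed by (14). The output therefore reaches $r>G\gamma(\delta)$ at arbitrarily late times, along solutions with the same initial level $s$. ∎

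The supervisor thus keeps the decay rate of the modes, and its optimal linear gain does not depend on the partition as long as $\Delta_1<c_1$. That gain behaves like $k/(\lambda T)$ as $T\to0$, in agreement with the loss of stability in Example 1.

## VI. Conclusion

For supervisors that use the output norm, a timer and an undirected transition graph, a condition on pairs of output levels guarantees an SIIOS estimate. In the setting of Corollary 1, nothing weaker can be deduced from the estimates of the modes, and for the supremum norm we identified the worst-case gain. In particular, the dwell-time supervisor of [1] achieves input-to-output stability with no assumption on the number of switches. The hysteresis supervisor needs further hypotheses, such as those of Theorem 5. For norms with an integral term we have not determined the optimal gain, nor whether finiteness of $\ell$ is necessary when neighboring windows are unbounded.
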